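# The marginal expected shortfall across sampling frequencies

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how the marginal expected shortfall (MES), for a crisis with a given return period, depends on the number $m$ of days over which returns are added. Days are independent and identically distributed. For fixed $m$ and a regularly varying daily MES, we find sharp asymptotic upper and lower bounds over all continuous market distributions, and we characterize equality in both. Asymptotically the $m$-day MES is never larger than the daily MES, and the two are equivalent if and only if the market loss is subexponential. For centred, positively correlated losses with finite variances and Pareto-type tails that satisfy second-order conditions, we obtain a formula with a polynomially small relative error for all horizons up to a quarter of the return period. If the institution has a heavier tail than the market, the MES is first constant in $m$, then falls by a power of the return period, and then rises. The formula yields an estimator based on daily data. Under the usual tail dependence conditions, and when the number of upper order statistics is a small power of the sample size, its error has a Gaussian approximation simultaneously over these horizons.

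*Keywords*: Asymptotic normality; Large deviations; Marginal expected shortfall; Subexponential distributions; Temporal aggregation

## 1. Introduction

Let $X$ and $Y$ be the daily losses (minus log-returns) of a financial institution and of the market. The marginal expected shortfall (MES) $\theta_p$ is the mean of $X$ given that $Y$ exceeds its $(1-p)$th quantile (Acharya *et al.*, 2017). Cai *et al.* (2015) showed how to estimate it when $p$ is of the order of the reciprocal of the sample size. They need only continuity of the distribution of $Y$, because $\theta_p$ is unchanged by increasing transformations of $Y$.

In their application they estimated the once-per-decade MES twice, from daily and from weekly returns. The two targets are different. For independent copies $(X_i,Y_i)$ of $(X,Y)$, write $S_m=X_1+\dots+X_m$ and $T_m=Y_1+\dots+Y_m$. The $m$-day MES with a return period of $N$ days is

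$$M(m,N)=E(S_m\mid T_m>t),\qquad\text{where } P(T_m>t)=m/N .$$

Thus $M(1,N)=\theta_{1/N}$. The daily and weekly estimates were close, and Cai *et al.* suggested that the loss in a bad week is mostly the loss on its worst day. However, the event $\{T_m>t\}$ is not invariant under transformations of the daily losses, so the distribution of $Y$ now matters. How does $M(m,N)$ depend on $m$, and when does it not?

We first keep $m$ fixed and leave the distribution of $Y$ free. If $\theta_p$ is regularly varying, the $m$-day MES lies asymptotically between the values obtained by conditioning on the minimum and on the maximum of $Y_1,\dots,Y_m$. The second of these is equivalent to the daily MES, and it is attained exactly for subexponential $Y$. We then let $m$ grow with $N$, for Pareto-type tails with finite variances. We locate the horizon at which the agreement with the daily MES ends, describe the MES beyond it, and estimate the whole curve from daily data.

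The extreme value theory of the MES has been extended to tail independence (Das and Fasen-Hartmann, 2018; Cai and Musta, 2020), to serially dependent data (Davison *et al.*, 2023) and to lagged losses (Liu *et al.*, 2025). These papers concern losses over one period. Brownlees and Engle (2017) computed a long-run MES by simulation from a volatility model. Chen *et al.* (2025) bounded the MES for given marginals and unknown dependence, whereas we fix the dependence and vary a marginal. For a fixed number of regularly varying terms, the single big jump principle gives the familiar time scaling of high quantiles (Danielsson and de Vries, 2000) and asymptotic formulae for the MES (Asimit *et al.*, 2011; Chen and Liu, 2022). Agreement of the daily and weekly MES in that case is therefore to be expected. We know of no earlier version of the two bounds or of the necessary conditions for equality.

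For growing $m$, the approximation of $P(T_m>t)$ by a Gaussian term plus a one-jump term is classical (Nagaev, 1979, theorem 1.9). See Denisov *et al.* (2008) for the big jump domain and Berger *et al.* (2023) for the conditional law of the summands. Those results do not determine the conditional mean of a second, unbounded sum, which can be dominated by a scenario of vanishing conditional probability. Indeed, our approximation of $E(S_m;T_m>t)$ has three terms, and each of them can dominate.

Section 2 contains the results. Section 3 returns to the comparison of daily and weekly returns. All proofs are in Appendix A.

## 2. Main results

Let $F_1$ and $F_2$ be the distribution functions of $X$ and $Y$, and let $U_j$ be the left continuous inverse of $1/(1-F_j)$. We assume throughout that $F_2$ is continuous. Put $\bar F=1-F_2$ and $V=\bar F(Y)$, so that $V$ is uniform and $\theta_v=E(X\mid V<v)$. Let $y^*\le\infty$ be the right end point of $F_2$. The return period $N$ is a real number.

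### 2.1. Fixed horizon

We need one condition.

**(C1)** $E|X|<\infty$, and $\theta_v$ is positive for small $v$ and regularly varying at 0 with index $-\gamma_1$, where $0<\gamma_1<1$.

By proposition 1 of Cai *et al.* (2015), this holds if $X>0$ has extreme value index $\gamma_1\in(0,1)$ and $(X,Y)$ has a non-zero tail copula. The condition involves only the law of $(X,V)$. We keep that law fixed and let $F_2$ vary.

Recall that $F_2$ is *subexponential* if $y^*=\infty$, $\bar F(t+y)\sim\bar F(t)$ for every $y$, and $P(T_2>t)\sim2\bar F(t)$ as $t\to\infty$. In that case $P(T_m>t)\sim m\bar F(t)$ for every $m$ (Foss *et al.*, 2013, chapter 3).

**Theorem 1.** *Assume (C1) and fix $m\ge2$. As $N\to\infty$,*

$$\{1+o(1)\}\,m\,\theta_{(m/N)^{1/m}}\ \le\ M(m,N)\ \le\ \{1+o(1)\}\,\theta_{1/N},$$

*where the $o(1)$ terms do not depend on $F_2$. For a given $F_2$:*

*(i) $M(m,N)\sim\theta_{1/N}$ if and only if $F_2$ is subexponential;*

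*(ii) $M(m,N)\sim m\,\theta_{(m/N)^{1/m}}$ if and only if $y^*<\infty$ and $\bar F(y^*-y)$ is slowly varying as $y\downarrow0$.*

*Remark 1.* The lower bound is the mean of $S_m$ given that $\min_iY_i$ exceeds its $(1-m/N)$th quantile. The upper bound is equivalent to the corresponding mean for $\max_iY_i$. They are of orders $N^{\gamma_1/m+o(1)}$ and $N^{\gamma_1+o(1)}$. Intermediate orders also occur: for normal $Y$, Laplace's method in equation (6) below gives the exponent $\gamma_1/\{m(1-\gamma_1)+\gamma_1\}$. With $\gamma_1=0.4$ and $m=5$ this is about $0.12$.

It follows that a consistent estimator of the daily MES is asymptotically conservative for the weekly MES, whatever the market distribution. It is consistent for the weekly MES exactly when $Y$ is subexponential. The next result shows that some assumption on $F_2$ is unavoidable.

**Proposition 1.** *Fix $m\ge2$ and a law of $(X,V)$ that satisfies (C1). There is an $\varepsilon>0$ such that all estimators $\tilde M_n$ based on $n$ daily observations satisfy*

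$$\liminf_{n\to\infty}\ \sup_{F_2}\ P\{|\tilde M_n/M(m,n)-1|>\varepsilon\}>0 .$$

### 2.2. Growing horizon

We now measure losses from their means. This subtracts $mE(X)$ from the MES. Write $\sigma^2=\operatorname{var}(Y)$ and $\omega=\operatorname{cov}(X,Y)$.

**(C2)** $E(X)=E(Y)=0$ and $\omega>0$. For some $\gamma_1,\gamma_2\in(0,\frac12)$, we have $P(|X|>y)=O(y^{-1/\gamma_1})$ and $P(|Y|>y)=O(y^{-1/\gamma_2})$ as $y\to\infty$.

**(C3)** Put $\alpha=1/\gamma_2$. The variable $Y$ has a density $f$ near $+\infty$ and, for some $c_1,c_2,\delta>0$,

$$\theta_v=c_1v^{-\gamma_1}\{1+O(v^\delta)\}\quad(v\downarrow0),\qquad f(y)=\alpha c_2y^{-\alpha-1}\{1+O(y^{-\delta})\}\quad(y\to\infty).$$

Let $Z$ be standard normal, with density $\phi$ and survival function $\bar\Phi$. Put

$$a=\frac{1-\gamma_1}{\gamma_2}>1,\qquad s=\sigma\sqrt m,\qquad x=\frac ts,\qquad \kappa_b(x)=E\{\max(1-Z/x,\tfrac12)^{-b}\}.$$

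For $b>0$ we have $\frac12\le\kappa_b\le2^b$ and $\kappa_b(x)=1+O(1/x)$. Define

$$P^*(t)=\bar\Phi(x)+mc_2t^{-\alpha}\kappa_\alpha(x),$$

$$E^*(t)=mc_1c_2^{1-\gamma_1}t^{-a}\kappa_a(x)+\frac{m\omega}{s}\phi(x)+m^2\omega\alpha c_2t^{-\alpha-1}\kappa_{\alpha+1}(x).$$

**Proposition 2.** *Under (C2) and (C3) there is an $\varepsilon>0$ such that, as $t\to\infty$, uniformly over all $m\ge1$ with $s\le2t$,*

$$P(T_m>t)=P^*(t)\{1+O(t^{-\varepsilon})\},\qquad E(S_m;T_m>t)=E^*(t)\{1+O(t^{-\varepsilon})\}.$$

The function $P^*$ decreases strictly from $\infty$ to 0. Let $t^*$ solve $P^*(t^*)=m/N$ and define $M^*(m,N)=(N/m)E^*(t^*)$. With $x=t^*/s$ and $\rho=Nc_2(t^*)^{-\alpha}$, these relationships read

$$\frac Nm\bar\Phi(x)+\rho\,\kappa_\alpha(x)=1,\tag{1}$$

$$M^*(m,N)=c_1N^{\gamma_1}\rho^{1-\gamma_1}\kappa_a(x)+\frac{N\omega}{s}\phi(x)+\frac{m\omega}{\gamma_2t^*}\,\rho\,\kappa_{\alpha+1}(x).\tag{2}$$

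The three terms in equation (2) are the loss on the day of a market crash, the loss in a crisis without such a day, and the loss on the other days of a period that contains a crash.

**Theorem 2.** *Under (C2) and (C3) there is an $\varepsilon>0$ such that, as $N\to\infty$,*

$$\max_{1\le m\le N/4}\left|\frac{M(m,N)}{M^*(m,N)}-1\right|=O(N^{-\varepsilon}).$$

To first order the formula simplifies. Let $\beta=\omega/\sigma^2$ be the ordinary beta of the institution, and put

$$u=U_2(N),\qquad z=\sigma\{2m\log(N/m)\}^{1/2}.$$

**Corollary 1.** *Assume (C2) and (C3), and let $N\to\infty$ with $m/N\to0$.*

*(i) If $\limsup z/u<1$, then $M(m,N)\sim\theta_{1/N}+m\omega/(\gamma_2u)$.*

*(ii) If $\liminf z/u>1$, then*

$$M(m,N)\sim(u/z)^a\,\theta_{1/N}+\{1-(u/z)^\alpha\}\,\beta z .$$

*(iii) If $z/u\to1$ and $\gamma_1\ge\gamma_2$, then $M(m,N)\sim\theta_{1/N}$.*

*Remark 2.* For $m=\lfloor N^\mu\rfloor$ with $0\le\mu<1$, corollary 1 gives

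$$\frac{\log M(m,N)}{\log N}\to\begin{cases}\max(\gamma_1,\ \mu-\gamma_2),&\mu<2\gamma_2,\\ \max(1-a\mu/2,\ \mu/2),&\mu\ge2\gamma_2.\end{cases}$$

Put $\mu^*=2\gamma_2/(1+\gamma_2-\gamma_1)$. If $\gamma_1>\gamma_2$, the exponent equals $\gamma_1$ up to $\mu=2\gamma_2$, falls to $\mu^*/2<\gamma_1$ at $\mu=\mu^*<1$, and then rises. The expected loss over a long crisis can thus be of smaller order than the expected loss in an equally rare one-day crisis. The reason is that most long crises contain no crash. If $\gamma_1<\gamma_2$, the agreement with the daily MES ends at horizons of order $N^{\gamma_1+\gamma_2}$, although crises are then still caused by single crashes.

*Remark 3.* Suppose that $\gamma_1=\gamma_2$, and let $\beta_\infty=\lim_{v\downarrow0}\theta_v/E(Y\mid V<v)$ be the tail beta. If $z/u\to y\in[1,\infty)$, then

$$\frac{M(m,N)}{u}\to\beta y+\Big(\frac{\beta_\infty}{1-\gamma_1}-\beta\Big)y^{1-\alpha}.$$

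The derivative of the limit at $y=1$ is $\alpha(\beta-\beta_\infty)$, and the limit is increasing if $\beta_\infty\le\beta$. The limiting curve therefore dips below the daily MES if and only if the tail beta exceeds the ordinary beta.

### 2.3. Estimation

Suppose that we observe $n$ days. Let $\hat\gamma_1$ and $\hat\gamma_2$ be the Hill estimators based on the $k$ largest values of $X$ and of $Y$, and let $Y_{n-k,n}$ be the $(k+1)$th largest $Y_i$. Following Cai *et al.* (2015), put

$$\hat\theta_{k/n}=\frac1k\sum_{i=1}^nX_i\,I(X_i>0,\ Y_i>Y_{n-k,n}).$$

We define $\hat M(m,N)$ by equations (1) and (2), inserting $\hat\gamma_1$, $\hat\gamma_2$, the sample versions of $\sigma$ and $\omega$, and

$$\hat c_1=(k/n)^{\hat\gamma_1}\hat\theta_{k/n},\qquad \hat c_2=(k/n)\,Y_{n-k,n}^{1/\hat\gamma_2}.\tag{3}$$

We add conditions (a), (b) and (e) of that paper, in the following form.

**(C4)** $F_1$ is continuous, $U_1(t)=c_0t^{\gamma_1}\{1+O(t^{-\delta})\}$ with $c_0>0$, and $E|\min(X,0)|^{1/\gamma_1}<\infty$. The tail copula $R$ of $(X,Y)$ exists and, for some $\beta_0>\gamma_1$ and $\tau<0$,

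$$\sup_{y_1>0,\ 1/2\le y_2\le2}\frac{|tP\{1-F_1(X)<y_1/t,\ V<y_2/t\}-R(y_1,y_2)|}{y_1^{\beta_0}\wedge1}=O(t^\tau).$$

Take $k=\lfloor n^\nu\rfloor$ with $\nu>0$ sufficiently small. Then

$$\Lambda_n:=\sqrt k\Big(\hat\gamma_1-\gamma_1,\ \hat\gamma_2-\gamma_2,\ \log\frac{\hat\theta_{k/n}}{\theta_{k/n}},\ \log\frac{Y_{n-k,n}}{U_2(n/k)}\Big)\ \xrightarrow{d}\ \big(\Gamma_1,\Gamma_2,\Theta,\gamma_2W_R(\infty,1)\big).\tag{4}$$

Here $W_R$ is the centred Gaussian process with covariance $R(y_1\wedge y_1',y_2\wedge y_2')$,

$$\Gamma_1=\gamma_1\Big\{\int_0^1W_R(y,\infty)\frac{dy}y-W_R(1,\infty)\Big\},\qquad \Theta=(\gamma_1-1)W_R(\infty,1)+\frac{\int_0^\infty W_R(y,1)\,dy^{-\gamma_1}}{\int_0^\infty R(y,1)\,dy^{-\gamma_1}},$$

and $\Gamma_2$ is the analogue of $\Gamma_1$ for the second co-ordinate. Result (4) collects proposition 3, relationships (26) and (29) and appendix A.6 of Cai *et al.* (2015), with their relationship (29) applied to both marginals. These all use one construction of $W_R$, so the convergence is joint. Let $\Sigma$ be the covariance matrix of the limit. Homogeneity of $R$ gives $\operatorname{var}(\Gamma_j)=\gamma_j^2$ and $\operatorname{cov}(\Gamma_1,\Gamma_2)=\gamma_1\gamma_2R(1,1)$.

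Reparameterize $M^*$ by $\sigma$, $\omega$ and

$$\lambda=\big(\gamma_1,\ \gamma_2,\ \log c_1+\gamma_1\log(n/k),\ \gamma_2\log(c_2n/k)\big).\tag{5}$$

Let $b_m$ be the gradient of $\log M^*(m,N)$ with respect to $\lambda$ at the true parameter.

**Theorem 3.** *Assume (C2)–(C4). There is a $\nu_0>0$, depending on the law of $(X,Y)$, with the following property. If $k=\lfloor n^\nu\rfloor$ with $0<\nu<\nu_0$, and $n/k\le N\le n^B$ for some fixed $B$, then*

$$\max_{1\le m\le N/4}\Big|\sqrt k\,\log\frac{\hat M(m,N)}{M(m,N)}-b_m^{\mathsf T}\Lambda_n\Big|\ \xrightarrow{P}\ 0 .$$

*Moreover, $\max_m|b_m|$ is bounded by a power of $\log n$, so $\hat M/M\to1$ in probability uniformly in $m\le N/4$.*

In particular, $\sqrt k\log(\hat M/M)/(b_m^{\mathsf T}\Sigma b_m)^{1/2}$ is asymptotically standard normal along any sequence of horizons for which $b_m^{\mathsf T}\Sigma b_m/(1+|b_m|^2)$ stays away from 0. Away from the transitions the variance has a simple form.

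**Corollary 2.** *In theorem 3 take $N=n$ and $m=\lfloor n^\mu\rfloor$, with $\mu\in[0,1)$ in one of the ranges below. Then $(\sqrt k/\log n)\log(\hat M/M)$ converges to a centred normal distribution with the stated variance.*

| Range of $\mu$ | Limiting variance |
|---|---|
| $\mu<\min(2\gamma_2,\gamma_1+\gamma_2)$ | $\nu^2\gamma_1^2$ |
| $\gamma_1+\gamma_2<\mu<2\gamma_2$ | $\nu^2\gamma_2^2$ |
| $2\gamma_2<\mu<\mu^*$ | $\{\nu-1+\mu/(2\gamma_2)\}^2\,[1-2\gamma_1(1-\gamma_1)\{1-R(1,1)\}]$ |
| $\mu>\max(2\gamma_2,\mu^*)$ | $0$ |

The first row extends the one-day limit of Cai *et al.* (2015), for equal intermediate sequences, to a growing horizon. In the last row the MES is governed by $\sigma$ and $\omega$, and the relative error is $o_P(k^{-1/2})$. We have not optimized $\varepsilon$ or $\nu_0$.

## 3. Application

For three investment banks and a return period of 2513 days, Cai *et al.* (2015, table 1) reported daily MES estimates of 0.308, 0.608 and 0.316. Their weekly estimates were 0.346, 0.654 and 0.339.

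Theorem 1 supports their interpretation of this agreement and identifies the assumption behind it, namely a subexponential market loss. It also shows that an excess of the weekly over the daily MES cannot persist as $N\to\infty$ when days are independent. Within (C1), the observed excess of 7–12% must come from estimation error, from the finite return period or from serial dependence.

Corollary 1 indicates how far the agreement extends. Suppose that the market loss is a multiple of a Student $t_3$ variable and that $N=2513$. Then $u^2/\sigma^2\approx65$, and the equation $z=u$ has its root between $m=5$ and $m=6$. In this model a week is already at the asymptotic boundary, and there is no reason to expect the same agreement for monthly returns. This calculation is only an illustration. We have not studied finite sample performance, and our theorems do not cover serial dependence.

## Appendix A: Proofs

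### A.1. Proof of theorem 1

Write $\gamma=\gamma_1$, $p=m/N$, $A=\{T_m>t\}$, $V_i=\bar F(Y_i)$ and $T'=T_m-Y_1$. Let $W=\bar F(t-T')$ and $\Psi(v)=v\theta_v$, with $\Psi(0)=0$. Given days $2,\dots,m$, the event $A$ equals $\{V_1<W\}$ almost surely. By symmetry,

$$E(W)=p,\qquad M(m,N)=N\,E\{\Psi(W)\}=m\,E(\theta_W\mid A).\tag{6}$$

We use the uniform convergence theorem and Potter's bounds (Bingham *et al.*, 1987, theorems 1.5.2 and 1.5.6). Note that $\theta$ is continuous on $(0,1]$ and tends to $\infty$ at 0.

*Upper bound.* Put $\xi=NW$, so that $E(\xi)=m$, and let $K=N^{1/4}$. Let $J$ be the number of $i$ with $V_i<K/N$. Since $J\le1+\binom J2$,

$$mE\{\min(W,K/N)\}=E(J;A)\le p+\binom m2\frac{K^2}{N^2}.$$

Hence $E(\xi\wedge K)\le1+o(1)$. Uniform convergence, applied to $\Psi$ for $y\le1$ and to $\theta$ for $y\ge1$, gives

$$\sup_{0\le y\le N}\frac{|\Psi(y/N)/\Psi(1/N)-y^{1-\gamma}|}{1+y}\to0 .$$

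Also $0\le\xi^{1-\gamma}-(\xi\wedge K)^{1-\gamma}\le K^{-\gamma}\xi$. The convex function $D(y)=\gamma+(1-\gamma)y-y^{1-\gamma}$ is non-negative and vanishes only at 1. Therefore, uniformly in $F_2$,

$$\frac{M(m,N)}{\theta_{1/N}}=E(\xi^{1-\gamma})+o(1)\le1-E\{D(\xi\wedge K)\}+o(1).\tag{7}$$

*Part (i).* By (7) and uniform integrability of $\xi^{1-\gamma}$, we have $M(m,N)\sim\theta_{1/N}$ if and only if

$$\xi=\frac{m\bar F(t-T')}{P(T_m>t)}\xrightarrow{P}1\qquad\text{as }t\uparrow my^*.\tag{8}$$

Subexponentiality clearly implies (8).

Conversely, assume (8). If $y^*$ were finite, then $P(\xi=0)\ge P(T'\le t-y^*)\to1$. So $y^*=\infty$. Choose $y_1<y_2$ with $P(T'<y_1)>0$ and $P(T'>y_2)>0$. Monotonicity and (8) give

$$\liminf\frac{m\bar F(t-y_1)}{P(T_m>t)}\ge1\ge\limsup\frac{m\bar F(t-y_2)}{P(T_m>t)}.$$

Since $\bar F(t-y_1)\le\bar F(t-y_2)$, both ratios tend to 1. Hence $\bar F(t+y)\sim\bar F(t)$ for all $y$, and $P(T_m>t)\sim m\bar F(t)$.

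For $c,t>0$, consider the event that $T_2>t+mc$ and $|Y_j|\le c$ for all $j\ge3$. For each $i\ge3$, consider also the event that $Y_i>t+mc$ and $|Y_j|\le c$ for all $j\ne i$. These are disjoint subsets of $A$, so

$$P(T_m>t)\ge P(|Y|\le c)^{m-1}\{P(T_2>t+mc)+(m-2)\bar F(t+mc)\}.$$

Letting $t\to\infty$ and then $c\to\infty$ gives $\limsup P(T_2>t)/\bar F(t)\le2$. The lower limit is at least 2, because $P(T_2>t)\ge2\bar F(t+c)P(|Y|\le c)$. Thus $F_2$ is subexponential.

*Lower bound.* Put $g(v)=U_2(1/v)$, which is decreasing, and identify $A$ with $\{v\in(0,1)^m:\sum_ig(v_i)>t\}$. This set has volume $p$, and it is closed under decreasing any co-ordinate. Given $A$, the vector $(V_1,\dots,V_m)$ is uniform on it. Given also the other co-ordinates, $V_1$ is uniform on $(0,W)$.

We apply the entropy argument of Han (1978). With $\mathsf h$ denoting differential entropy under this conditional law,

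$$\log p=\sum_i\mathsf h(V_i\mid V_j,\ j<i)\ge\sum_i\mathsf h(V_i\mid V_j,\ j\ne i)=mE(\log W\mid A).$$

So $E\{\log(W/w)\mid A\}\le0$, where $w=p^{1/m}$.

Let $D_1(y)=\min(1,\ y^{-\gamma}-1+\gamma\log y)\ge0$. Uniformly in $0<y\le1/w$,

$$\theta_{wy}/\theta_w\ge1-\gamma\log y+D_1(y)-o(1).$$

To see this, fix a large $C$. On $[1/C,C]$ use uniform convergence. For $y>C$ the right-hand side is negative, whereas $\theta$ is bounded below and $\theta_w\to\infty$. For $y<1/C$, Potter's bound gives $\theta_{wy}/\theta_w\ge\frac12y^{-\gamma/2}\ge2-\gamma\log y$. Now (6) yields, uniformly in $F_2$,

$$\frac{M(m,N)}{m\theta_w}\ge1+E\{D_1(W/w)\mid A\}-o(1).\tag{9}$$

*Part (ii).* When $y^*<\infty$, write $H(y)=\bar F(y^*-y)$. Suppose first that $H$ is slowly varying, and put $y=my^*-t$. Then $H(y/m)^m\le p\le H(y)^m$, so $w\sim H(y)$. Further, $W\le H(y)$, and $W=0$ unless $Y_i>y^*-y$ for all $i\ge2$. Hence

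$$E\{\Psi(W)\}\le H(y)^{m-1}\sup_{v\le H(y)}\Psi(v)\sim p\,\theta_w,$$

which matches the lower bound.

Conversely, suppose that $M(m,N)\sim m\theta_w$. By (9), $W/w\to1$ in probability given $A$. Since $V_1\le W$ on $A$, symmetry shows that only a volume $o(p)$ of $A$ lies outside any fixed enlargement of the cube $(0,w)^m$. The two sets have equal volumes, so their symmetric difference has volume $o(p)$.

Fix $l>1$ and put $v=l^{-1/2}w$. For large $N$ the point $(v,\dots,v)$ belongs to $A$, and the point $(lv,l^{-2}v,\dots,l^{-2}v)$ does not. Otherwise the symmetric difference would contain a box whose volume is a fixed multiple of $p$. Thus $mg(v)>g(lv)+(m-1)g(l^{-2}v)$, and so

$$g(l^{-2}v)-g(v)\le g(v)-g(lv)\qquad\text{for all small }v .$$

For small $v_0$, put $g_j=g(l^{-j}v_0)$. Summing $g_{j+2}-g_j\le g_j-g_{j-1}$ over $j=1,\dots,i$ gives $g_{i+2}\le g_1+g_2-g_0$. Therefore $y^*\le2g_2-g_0<\infty$, that is,

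$$y^*-g(l^{-2}v_0)\le\tfrac12\{y^*-g(v_0)\}.$$

For small $y$ and $v_0<H(y)$ we have $y^*-g(v_0)<y$, and hence $H(y/2)\ge l^{-2}v_0$. It follows that $H(y/2)\ge l^{-2}H(y)$. Since $l>1$ is arbitrary and $H$ is monotone, $H$ is slowly varying. □

### A.2. Proof of proposition 1

Let $Y$ be standard Pareto. Then $M(m,n)\sim\theta_{1/n}$ by theorem 1. Put $y_n=n/2$ and define a second market loss by

$$Y^\circ=Y\quad\text{if }Y\le y_n,\qquad Y^\circ=y_n+(1-y_n/Y)/n\quad\text{otherwise.}$$

This increasing transformation preserves the law of $(X,V)$.

For $Y^\circ$, the event $\frac12<\xi<\frac32$ forces $t-T'$ into $[y_n,y_n+1/n]$. Its probability is therefore at most $\sup_yP(y\le Y^\circ\le y+1/n)\le3/n$. By (7), the corresponding MES satisfies

$$\limsup M^\circ(m,n)/\theta_{1/n}\le1-\min\{D(\tfrac12),D(\tfrac32)\}<1 .$$

The two samples coincide with probability $(1-2/n)^n\to e^{-2}$. For small $\varepsilon$, no estimate is within relative distance $\varepsilon$ of both targets. The two error probabilities thus add up to at least $e^{-2}-o(1)$. □

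### A.3. Proof of proposition 2

We use the following coupling, which is due to Zaitsev (1987); see Berthet and Mason (2006), inequality (1.1), for this form.

**Lemma 1.** *There are absolute constants $C_1,C_2>0$ with the following property. Let $\Xi$ be a sum of independent centred random vectors in $\mathbb R^2$ of norm at most $L$, and let $y>0$. On a sufficiently rich probability space there is a centred Gaussian vector $\zeta$, with the covariance matrix of $\Xi$, such that $P(|\Xi-\zeta|>y)\le C_1\exp(-C_2y/L)$.*

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $m$ or $t$. The exponent $\varepsilon>0$ may decrease from line to line, and $K$ is a large fixed number. Put $q=mt^{-\alpha}$ and $r=mt^{-a}+qm/t$. Since $x\ge\frac12$,

$$P^*\asymp\bar\Phi(x)+q,\qquad E^*\asymp t\bar\Phi(x)+r .$$

Call an error in a probability *negligible* if it is $O(t^{-\varepsilon}P^*)$, and an error in an expectation negligible if it is $O(t^{-\varepsilon}E^*)$. Both $P^*$ and $E^*$ are $\gtrsim t^{-\alpha}$.

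As $m\lesssim t^2$, we have $q+r/t\lesssim t^{-c}$ with $c=\min(\alpha-2,a-1)>0$. The inequality $y_1^{19/20}y_2^{1/20}\le y_1+y_2$ then gives

$$q\,\bar\Phi(x)^{1/20}\lesssim t^{-c/20}P^*,\qquad r\,\bar\Phi(x)^{1/20}\lesssim t^{-c/20}E^*.\tag{10}$$

Let $h=t^{1-\eta}$, where $\eta>0$ is so small that $2\alpha\eta<c/20$ and $(1-\eta)\min(\alpha,1/\gamma_1)>2$. Then $mh^{-\alpha}+mh^{-1/\gamma_1}\lesssim t^{-\varepsilon}$.

*Step 1: truncated sums.* Define

$$\tilde S=\sum_{i\le m}[X_iI(|X_i|\le h)-E\{XI(|X|\le h)\}],\qquad \tilde T=\sum_{i\le m}Y_iI(|Y_i|\le h).$$

We have $|E\tilde T|\lesssim mh^{1-\alpha}\lesssim h$. Since $X$ and $Y$ have a moment of order above 2, $\operatorname{var}(\tilde T)$ and $\operatorname{cov}(\tilde S,\tilde T)$ equal $s^2$ and $m\omega$ up to factors $1+O(t^{-\varepsilon})$. Lemma 1 gives a centred Gaussian vector $(\zeta_1,\zeta_2)$, with the covariance matrix of $(\tilde S,\tilde T)$, such that

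$$|\tilde S-\zeta_1|+|\tilde T-\zeta_2|\le\ell:=Ch\log t,\qquad|\zeta_1|\le t\log t,\tag{11}$$

outside an event of probability $O(t^{-K})$.

If $x'=x\{1+O(t^{-\varepsilon})\}$, then $\bar\Phi(x')=\bar\Phi(x)\{1+O(t^{-\varepsilon/2})\}+O(t^{-K})$, and likewise for $\phi$. This is seen by considering $x\le\log t$ and $x>\log t$ separately. Hence, for $y=t+O(\ell)$,

$$P(\tilde T>y)=\bar\Phi(x)\{1+O(t^{-\varepsilon})\}+O(t^{-K}),\qquad P(\tilde T>y/2)\lesssim\bar\Phi(x/3)+t^{-K}.\tag{12}$$

The same holds for $\zeta_2$. It also holds for the sum $\tilde T'$ that omits day 1, since $|\tilde T'-\tilde T|\le h$.

On the event (11),

$$|\tilde S\,I(\tilde T>t)-\zeta_1I(\zeta_2>t)|\le\ell\,I(\tilde T>t)+t\log t\ I(|\zeta_2-t|\le\ell).$$

The right-hand side has negligible expectation by (12). The complement of (11) contributes $O(t^{1-K/2})$ by the Cauchy–Schwarz inequality. Next, (12) gives

$$E(|S_m-\tilde S|;\tilde T>t)\le2mE(|X|;|X|>h)\,P(\tilde T'>t-h)\lesssim h\{\bar\Phi(x)+t^{-K}\},$$

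which is negligible. Finally, $E(\zeta_1;\zeta_2>t)=\operatorname{cov}(\zeta_1,\zeta_2)\phi(t/\tilde s)/\tilde s$, where $\tilde s^2=\operatorname{var}(\zeta_2)$. Thus, up to negligible errors,

$$P(\tilde T>t)=\bar\Phi(x),\qquad E(S_m;\tilde T>t)=m\omega\phi(x)/s.\tag{13}$$

*Step 2: no loss above $t/2$.* Call day $i$ *large* if $|Y_i|>h$. The events $\{T_m>t,\ \max_iY_i\le t/2\}$ and $\{\tilde T>t\}$ can differ only on

$$B_1=\{\text{some day is large and }\tilde T>t/2\}\quad\text{or}\quad B_2=\{\text{at least two days are large}\}.$$

The tail bound on $X$ implies $E(|X|;B)\lesssim P(B)^{1-\gamma_1}$ for every event $B$. Hence $E(|X|;|Y|>h)\lesssim h^{-a}$. Also $E(S_j^2)\lesssim m$ for $j\le m$.

Summing over pairs of days gives $P(B_2)\lesssim t^{2\alpha\eta}q^2$ and

$$E(|S_m|;B_2)\lesssim m^2(h^{-a-\alpha}+\sqrt m\,h^{-2\alpha})\lesssim t^{2\alpha\eta-c}\,r .\tag{14}$$

Both are negligible.

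Put $p_1=P(\tilde T'>t/2)$. Summing over the large day and using the Cauchy–Schwarz inequality for the other days, we obtain

$$P(B_1)\lesssim t^{\alpha\eta}q\,p_1,\qquad E(|S_m|;B_1)\lesssim t^{\alpha\eta}\big(mt^{-a}p_1+q\sqrt m\,p_1^{1/2}\big)\lesssim t^{\alpha\eta}\,r\,(1+x)\,p_1^{1/2}.$$

Since $(1+x)\bar\Phi(x/3)^{1/2}\lesssim\bar\Phi(x)^{1/20}$ and $x\lesssim t$, these are negligible by (10) and (12). Therefore (13) also holds with $\{\tilde T>t\}$ replaced by $\{T_m>t,\ \max_iY_i\le t/2\}$.

*Step 3: a loss above $t/2$.* The indicator of $\{T_m>t,\ \max_iY_i>t/2\}$ differs from $\sum_iI(T_m>t,\ Y_i>t/2)$ by at most the number of pairs of large days. The sums over pairs used for $B_2$ show that this difference is negligible.

Put $S'=S_m-X_1$, $T'=T_m-Y_1$ and $G(y)=\bar F\{\max(t-y,t/2)\}$. Conditioning on days $2,\dots,m$, the remaining contributions to the probability and to the expectation are

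$$mE\{G(T')\}\qquad\text{and}\qquad mE[\Psi\{G(T')\}]+mE\{S'G(T')\}.\tag{15}$$

No day is large with probability $1-O(t^{-\varepsilon})$. By (11), with $Z=\zeta_2/\tilde s$, it follows that

$$P(|T'/t-Z/x|>t^{-\varepsilon})\lesssim t^{-\varepsilon},\tag{16}$$

and the same is true of $T''=T'-Y_2$ when $m\ge2$. The function $y\mapsto\max(1-y,\frac12)^{-b}$ is bounded and Lipschitz. So (C3) and (16) show that the first two expressions in (15) equal $mc_2t^{-\alpha}\kappa_\alpha(x)$ and $mc_1c_2^{1-\gamma_1}t^{-a}\kappa_a(x)$, up to factors $1+O(t^{-\varepsilon})$.

The last expression vanishes for $m=1$. For $m\ge2$, symmetry and $E(X_2)=0$ give

$$E\{S'G(T')\}=(m-1)\int_0^1E\{X_2Y_2\,G'(T''+vY_2)\}\,dv .$$

By (C3),

$$G'(y)=\alpha c_2t^{-\alpha-1}\{\chi(y/t)+O(t^{-\delta})\},\qquad\chi(y)=(1-y)^{-\alpha-1}I(y<\tfrac12).$$

The function $\chi$ is bounded, and Lipschitz on each side of $\frac12$. The density of $Z/x$ is bounded near $\frac12$, uniformly in $x$. Hence (16) gives $E[\chi\{(T''+y)/t\}]=E\{\chi(Z/x)\}+O(t^{-\varepsilon})$, uniformly in $|y|\le h$. Also $E(|XY|;|Y|>h)=O(t^{-\varepsilon})$ by Hölder's inequality. Consequently,

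$$mE\{S'G(T')\}=m(m-1)\,\omega\alpha c_2t^{-\alpha-1}[E\{\chi(Z/x)\}+O(t^{-\varepsilon})].$$

Replacing $m(m-1)$ by $m^2$ costs $O(r/t)$. Replacing $E\{\chi(Z/x)\}$ by $\kappa_{\alpha+1}(x)$ costs $O\{r\bar\Phi(x/2)\}$, which is negligible by (10). Adding the contributions of steps 2 and 3 completes the proof. □

### A.4. Proof of theorem 2

Let $\vartheta=(\gamma_1,\gamma_2,\log c_1,\log c_2,\sigma,\omega)$ range over a small compact neighbourhood of its true value.

**Lemma 2.** *For large $N$, the following hold uniformly in $\vartheta$ and $m\le N/4$.*

*(i) $\max\{0.6s,\ (Nc_2/2)^{\gamma_2}\}\le t^*\le N$.*

*(ii) For $0.9t^*\le t\le2t^*$, the derivative $\partial\log P^*/\partial\log t$ is negative and bounded away from 0.*

*(iii) For these $t$, the first and second derivatives of $\log P^*$ and $\log E^*$ in $(\log t,\vartheta)$ are bounded by a power of $\log N$. So are those of $\log M^*$ in $\vartheta$.*

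*Proof.* Part (i) follows from $\bar\Phi(0.6)>\frac14$, $\kappa_\alpha\ge\frac12$ and $P^*(N)<m/N$.

For part (ii), we have $x\phi(x)\ge\frac12\bar\Phi(x)$ when $x\ge\frac12$. The second term of $P^*$ is $mc_2E\{\max(t-sZ,t/2)^{-\alpha}\}\le mc_22^\alpha t^{-\alpha}$. Its integrand is decreasing in $t$, and for $Z>0$ the derivative of the integrand in $\log t$ is at most $-\alpha t^{-\alpha}$.

For part (iii), write $\kappa_b(x)=\int\max(1-y,\frac12)^{-b}\,x\phi(xy)\,dy$. This shows that $\kappa_b(x)$ has bounded first and second derivatives in $(b,\log x)$. Each term of $P^*$ or $E^*$ that contains $\kappa$ thus has derivatives bounded by $C(\log N)^2$ times that term. For the Gaussian terms the corresponding factor is $C(1+x)^4$. Either $x\le\log N$, or the Gaussian terms and their derivatives are smaller than every power of $1/N$, whereas the other terms are $\gtrsim N^{-\alpha-1}$. All terms are positive, which proves the first assertion. The second follows by implicit differentiation and part (ii). □

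By proposition 2 and parts (i) and (ii) of the lemma, there is an $\varepsilon>0$ such that

$$P\{T_m>t^*(1+N^{-\varepsilon})\}<m/N<P\{T_m>t^*(1-N^{-\varepsilon})\}$$

for large $N$ and all $m\le N/4$. The true threshold therefore satisfies $|t/t^*-1|\le N^{-\varepsilon}$. Part (iii) gives $E^*(t)/E^*(t^*)=1+O(N^{-\varepsilon/2})$. Applying proposition 2 at $t$ proves the theorem. □

### A.5. Proof of corollary 1

Since $\bar\Phi(x)\le m/N\to0$, we have $x\to\infty$, and every $\kappa_b(x)$ tends to 1. Also $u\sim(Nc_2)^{\gamma_2}$ and $\theta_{1/N}\sim c_1N^{\gamma_1}$.

For any fixed small $\eta>0$, the left-hand side of (1) is eventually above 1 at $(1-\eta)\max(u,z)$ and below 1 at $(1+\eta)\max(u,z)$. Hence $t^*\sim\max(u,z)$ and $\rho\sim(u/t^*)^\alpha$. Put $\rho'=(N/m)\bar\Phi(x)=1-\rho+o(1)$. The three terms of (2) are equivalent to

$$\rho^{1-\gamma_1}\theta_{1/N},\qquad\rho'\beta t^*,\qquad\alpha\rho\beta t^*/x^2 .$$

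In case (i), $\rho\to1$ and $x^2\ge2(1+\eta)\log(N/m)$ for some $\eta>0$. Then $x^2\rho'\to0$, so the second term is negligible compared with the third. In case (ii), $\rho'$ stays away from 0, so the third term is negligible compared with the second. In case (iii), $\rho\to1$ and the last two terms are $o(u)=o(\theta_{1/N})$. □

### A.6. Proofs of theorem 3 and corollary 2

By (3), the plug-in value of the vector (5) is $\hat\lambda=(\hat\gamma_1,\hat\gamma_2,\log\hat\theta_{k/n},\log Y_{n-k,n})$. Take $\nu<\frac12$, so that $N\ge n/k\ge\sqrt n$. Condition (C3) gives

$$\hat\lambda-\lambda=k^{-1/2}\Lambda_n+O(n^{-\varepsilon}),$$

where $\varepsilon>0$ does not depend on $\nu$. Because $X$ and $Y$ have a moment of order above 2, the Marcinkiewicz–Zygmund strong law shows that $\hat\sigma-\sigma$ and $\hat\omega-\omega$ are $O_P(n^{-\varepsilon})$, after decreasing $\varepsilon$ if necessary.

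The map from $(\lambda,\sigma,\omega)$ to $\vartheta$ has first and second derivatives of order $\log n$ near the true value. By (4), with probability tending to 1, it takes the segment between the true and estimated parameters into the neighbourhood used in lemma 2. That lemma bounds $b_m$ by a power of $\log n$. Taylor's formula and theorem 2 now give, uniformly in $m\le N/4$,

$$\log\frac{\hat M(m,N)}{M(m,N)}=k^{-1/2}b_m^{\mathsf T}\Lambda_n+O_P\{(\log n)^C(k^{-1}+n^{-\varepsilon})\}.$$

Choose $\nu_0\le\min(\varepsilon,\frac12)$ so small that (4) holds for $\nu<\nu_0$. This proves theorem 3.

For corollary 2, put $t_0=s\bar\Phi^{-1}(m/n)$. In the first two ranges $x$ exceeds a positive power of $n$, and (1) gives $\rho=1+O(n^{-\varepsilon})$. In the last two ranges $\rho=O(n^{-\varepsilon})$, and (1) gives $t^*=t_0\{1+O(n^{-\varepsilon})\}$. In each range one term of (2) dominates by a power of $n$. Up to $O(n^{-\varepsilon})$, the value of $\log M^*$ in the four ranges is

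$$\lambda_3+\gamma_1\log k,\qquad\qquad\log(m\omega/\gamma_2)-\lambda_4-\gamma_2\log k,$$

$$\log k+\lambda_3-a(\log t_0-\lambda_4)+\log\kappa_a(t_0/s),\qquad\qquad\log\{n\omega\phi(t_0/s)/s\}.$$

These approximations are uniform for $\lambda$ within $(\log n)^{-2}$ of its true value. Both sides have second derivatives bounded by a power of $\log n$. Difference quotients with step $n^{-\varepsilon/2}$ therefore show that their gradients differ by $o(1)$. Hence $b_m/\log n$ tends to

$$(\nu,0,0,0),\qquad(0,-\nu,0,0),\qquad\{\nu-1+\mu/(2\gamma_2)\}(1,a,0,0)$$

in the first three ranges, and $b_m\to0$ in the fourth. Finally,

$$\operatorname{var}(\Gamma_1+a\Gamma_2)=\gamma_1^2+(1-\gamma_1)^2+2\gamma_1(1-\gamma_1)R(1,1),$$

and the corollary follows from theorem 3 and (4). □
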